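# A short convergence proof for derivative-free optimization by successive approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bűrmen and Tuma introduced a direct search framework that minimizes piecewise-constant approximations of the objective, obtained by rounding its argument to a changing grid. Their main theorem says that every limit point of the iterates at which the grid is changed is stationary. It assumes a continuously differentiable objective with compact level sets, partitions that are neither too thin nor too large, trial steps that shrink to zero, and rounding errors that are suitably small relative to these steps. We give a short, self-contained proof under the same assumptions. A volume count shows that each grid is used finitely many times, and stationarity follows from the mean value theorem applied to one rounded step per grid. The proof uses no generalized derivatives, no limits of direction sets, and no estimate of the cosine measure after rounding. If changing the grid never raises the current approximate value, these iterates are also bounded and their gradients tend to zero. An example shows that this extra condition cannot be dropped from the last statement.

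*MSC:* 65K05; 90C56

*Keywords:* Unconstrained minimization; Direct search; Successive approximation; Grid; Cosine measure

## 1. Introduction

Direct search methods treat the problem

$$\min_{\mathbf{x}\in\mathbb{R}^n} f(\mathbf{x}) \tag{1}$$

by comparing values of $f:\mathbb{R}^n\to\mathbb{R}$. Their convergence proofs usually have two parts. One shows that the method reaches points where all trial steps fail, and the other shows that failure with short steps forces a small gradient.

Torczon [10] analyzed pattern search by confining the iterates to lattices. Coope and Price [4] allowed more general grids, and Audet and Dennis [1] brought Clarke's derivative into the analysis. Bűrmen, Puhan and Tuma [2] made the Nelder–Mead algorithm convergent by rounding its points to a grid, an operation they called grid restrainment. Bűrmen and Tuma [3] extended this idea to general partitionings of $\mathbb{R}^n$. Their main result [3, Theorem 16] is the subject of this paper. We know of no proof of it other than the original one, which shows that the rounded direction sets have positively spanning limits and then examines Clarke derivatives along the limiting directions.

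Without rounding there is a well-known shorter argument. One takes the trial direction closest in angle to the negative gradient and applies the mean value theorem; see Kolda, Lewis and Torczon [6, Theorem 3.3], [7], the streamlined analysis in [8], and the survey [5]. Related mean value arguments appear in [9]. We borrow this idea. Applying the resulting gradient bound to rounded steps would still require control of their cosine measure and a lower bound on their lengths, which is the technical core of [3].

Our simplification is to select the direction *before* it is rounded, using the gradient at the limit point, and never to normalize the rounded step. The assumption on the rounding error then gives exactly the one inner product inequality that is needed. Nothing has to be proved about the rounded direction set.

Section 2 states the framework and contains the whole proof, which relies on no result from the cited papers. Section 3 discusses the assumptions and compares the proof with earlier arguments. Section 4 concludes.

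**Notation.** Bold lowercase letters are vectors, $\mathbf{x}^{\mathrm T}\mathbf{y}$ is the scalar product, and $\|\cdot\|$ is the Euclidean norm. Superscripts index members of a set and subscripts index members of a sequence. Balls are open. A level set of $f$ is a set of the form $\{\mathbf{x}: f(\mathbf{x})\le c\}$.

## 2. Background

The definitions, the algorithm, and assumptions A1–A4 below are those of [3].

**Definition 1.** A *partitioning* is a family of pairwise disjoint sets $P^i$, called *partitions*, whose union is $\mathbb{R}^n$. A *grid* consists of one representative $\mathbf{p}^i\in P^i$ from each partition. The *grid-restrainment operator* is given by $\mathcal{R}(\mathbf{x})=\mathbf{p}^i$ for $\mathbf{x}\in P^i$. Its *error* is $\delta=\sup_{\mathbf{x}}\|\mathcal{R}(\mathbf{x})-\mathbf{x}\|$, and the associated *approximation* of $f$ is $\tilde f=f\circ\mathcal{R}$.

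**Definition 2.** The *cosine measure* of a finite non-empty set $\mathcal{D}$ of nonzero vectors is

$$\epsilon(\mathcal{D})=\min_{\mathbf{v}\ne\mathbf{0}}\ \max_{\mathbf{d}\in\mathcal{D}}\frac{\mathbf{d}^{\mathrm T}\mathbf{v}}{\|\mathbf{d}\|\|\mathbf{v}\|}\le 1. \tag{2}$$

**Definition 3.** A *constellation* with origin $\mathbf{x}^0$ is a list $\mathcal{X}$ of points $\mathbf{x}^0,\mathbf{x}^1,\ldots,\mathbf{x}^m$, $m\ge1$. For $\xi>0$ its *$\xi$-basis* is $\mathcal{B}_\xi(\mathcal{X})=\{(\mathbf{x}^i-\mathbf{x}^0)/\xi: 1\le i\le m\}$.

Fix a function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(t)/t\to0$ as $t\downarrow0$. This is the term written $o(\cdot)$ in [3]. Its sign expresses the requirement, also used there, that accepted points lower the approximation. The choice $\rho\equiv0$ is allowed. We write $\mathcal{R}_k$, $\delta_k$ and $\tilde f_k$ for the objects of Definition 1 that belong to the $k$th partitioning and grid.

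**Algorithm 1.** The framework of Bűrmen and Tuma.

1. Pick a starting point $\mathbf{x}_1$ and a first partitioning and grid. Put $k:=1$.
2. Among finitely many freely chosen points, find a point $\mathbf{x}'$ that minimizes $\tilde f_k$.
3. If $\tilde f_k(\mathbf{x}')<\tilde f_k(\mathbf{x}_k)$, replace $\mathbf{x}_k$ by $\mathbf{x}'$ and return to step 2.
4. Form a constellation $\mathcal{X}_k$ with origin $\mathbf{x}_k$.
5. If some $\mathbf{x}'\in\mathcal{X}_k$ satisfies $\tilde f_k(\mathbf{x}')<\tilde f_k(\mathbf{x}_k)-\rho(\|\mathbf{x}'-\mathbf{x}_k\|)$, replace $\mathbf{x}_k$ by $\mathbf{x}'$ and return to step 2.
6. Put $\mathbf{x}_{k+1}:=\mathbf{x}_k$, pick the next partitioning and grid, increase $k$ by one, and return to step 2.

Except in Lemma 4, $\mathbf{x}_k$ and $\mathcal{X}_k$ denote the values held on arrival at step 6. The assumptions involve positive scalars $\xi_k$, for which we put $\mathcal{B}_k=\mathcal{B}_{\xi_k}(\mathcal{X}_k)$ and $\epsilon_k=\epsilon(\mathcal{B}_k)$.

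**A1.** For each $k$ there are $0<\omega<\Omega$, possibly depending on $k$, such that every partition of the $k$th partitioning contains a ball of radius $\omega$ and lies in a ball of radius $\Omega$.

**A2.** There is $\Lambda>0$ such that $\|\mathbf{b}\|\le\Lambda$ for all $k$ and all $\mathbf{b}\in\mathcal{B}_k$.

**A3.** There is $\alpha>0$ such that $\epsilon_k\|\mathbf{b}\|-2\delta_k/\xi_k\ge\alpha$ for all $k$ and all $\mathbf{b}\in\mathcal{B}_k$.

**A4.** The function $f$ is continuously differentiable and its level sets are compact.

Since $\epsilon_k\le1$, assumptions A2 and A3 give

$$2\delta_k\le\Lambda\xi_k. \tag{3}$$

The first part of the proof is a condensed form of the packing argument in [3].

**Lemma 4.** *Under A1 and A4, Algorithm 1 reaches step 6 for every $k$.*

**Proof.** Fix $k$, and let $c$ be the initial value of $\tilde f_k(\mathbf{x}_k)$. Each return from step 3 or 5 strictly lowers $\tilde f_k(\mathbf{x}_k)$, so it moves $\mathbf{x}_k$ into a partition not occupied before. Every occupied partition has its representative in the bounded set $\{f\le c\}$, and hence lies within distance $2\Omega$ of that set. The occupied partitions therefore contain disjoint balls of radius $\omega$ inside one bounded set. By comparing volumes, there are only finitely many of them. □

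We can now prove [3, Theorem 16].

**Theorem 5.** *Assume A1–A4 and $\xi_k\to0$. Then every limit point of the sequence $\{\mathbf{x}_k\}_{k=1}^\infty$ collected at step 6 of Algorithm 1 is a stationary point of $f$.*

**Proof.** The sequence is infinite by Lemma 4. Let $k$ run through a subsequence along which $\mathbf{x}_k\to\mathbf{x}_\infty$, and put $\mathbf{g}=\nabla f(\mathbf{x}_\infty)$. By (2) there is $\mathbf{b}_k\in\mathcal{B}_k$ with $\mathbf{g}^{\mathrm T}\mathbf{b}_k\le-\epsilon_k\|\mathbf{b}_k\|\|\mathbf{g}\|$. Round the two ends of this trial step:

$$\mathbf{u}_k=\mathcal{R}_k(\mathbf{x}_k),\qquad \mathbf{v}_k=\mathcal{R}_k(\mathbf{x}_k+\xi_k\mathbf{b}_k).$$

Each end moves by at most $\delta_k$, so $\mathbf{v}_k-\mathbf{u}_k$ is within $2\delta_k$ of $\xi_k\mathbf{b}_k$. By A2 and (3) we have $\|\mathbf{v}_k-\mathbf{u}_k\|\le2\Lambda\xi_k$ and $\mathbf{u}_k,\mathbf{v}_k\to\mathbf{x}_\infty$. By A3,

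$$\mathbf{g}^{\mathrm T}(\mathbf{v}_k-\mathbf{u}_k)\le-\big(\xi_k\epsilon_k\|\mathbf{b}_k\|-2\delta_k\big)\|\mathbf{g}\|\le-\alpha\xi_k\|\mathbf{g}\|. \tag{4}$$

Step 5 rejected the trial step, whose length is $t_k=\xi_k\|\mathbf{b}_k\|\in(0,\Lambda\xi_k]$. The mean value theorem thus gives a point $\mathbf{z}_k$ on the segment from $\mathbf{u}_k$ to $\mathbf{v}_k$ with

$$-\rho(t_k)\le f(\mathbf{v}_k)-f(\mathbf{u}_k)=\nabla f(\mathbf{z}_k)^{\mathrm T}(\mathbf{v}_k-\mathbf{u}_k)\le-\alpha\xi_k\|\mathbf{g}\|+2\Lambda\xi_k\|\nabla f(\mathbf{z}_k)-\mathbf{g}\|.$$

Dividing by $\xi_k$, we obtain

$$\alpha\|\mathbf{g}\|\le2\Lambda\|\nabla f(\mathbf{z}_k)-\mathbf{g}\|+\Lambda\,\frac{\rho(t_k)}{t_k}. \tag{5}$$

The right-hand side tends to zero because $\mathbf{z}_k\to\mathbf{x}_\infty$ and $t_k\to0$. Hence $\mathbf{g}=\mathbf{0}$. □

The proof in [3] also concludes that limit points exist and that $\|\nabla f(\mathbf{x}_k)\|\to0$. It requires along the way that a change of grid leave the approximate value at the current point unchanged. Theorem 5 did not need this requirement, and for the further conclusions an inequality suffices.

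**A5.** $\tilde f_{k+1}(\mathbf{x}_k)\le\tilde f_k(\mathbf{x}_k)$ for all $k$.

**Corollary 6.** *Assume A1–A5 and $\xi_k\to0$. Then $\{\mathbf{x}_k\}_{k=1}^\infty$ is bounded and $\|\nabla f(\mathbf{x}_k)\|\to0$.*

**Proof.** We have $\tilde f_{k+1}(\mathbf{x}_{k+1})\le\tilde f_{k+1}(\mathbf{x}_k)\le\tilde f_k(\mathbf{x}_k)$, so all points $\mathcal{R}_k(\mathbf{x}_k)$ lie in one level set of $f$. Since $\delta_k\to0$ by (3), the sequence $\{\mathbf{x}_k\}$ is bounded. Every subsequence therefore has a convergent subsequence, along which the gradients tend to zero by Theorem 5 and the continuity of $\nabla f$. □

## 3. The scope of the argument

### 3.1. Origins that lie on the grid

In the grid-restrained algorithm of [2] the origin of the constellation is itself a grid point. It is observed in [3, Section 3.2] that A3 may then be weakened to $\epsilon_k\|\mathbf{b}\|-\delta_k/\xi_k\ge\alpha$. Our proof covers this case too. If $\mathbf{u}_k=\mathbf{x}_k$, only one end of the step moves, so $2\delta_k$ is replaced by $\delta_k$ in (3) and (4), and the rest is unchanged.

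### 3.2. A run that escapes to infinity

Assumption A5 cannot be deleted from Corollary 6. Take $n=1$ and

$$f(x)=x^2+x^4\sin^2(\pi x),$$

which satisfies A4. For an integer $j\ge1$ put $h_j=2/(2j+1)$. Consider the grid $j+h_j\mathbb{Z}$, with the partition $[p-h_j/2,\,p+h_j/2)$ around each grid point $p$. It rounds $j-1$ to $j-jh_j=j-1+h_j/2$. We have $f(j)=j^2$ and, as $j\to\infty$,

$$\frac{f(j-1+h_j/2)}{j^2}\to1+\frac{\pi^2}{4},\qquad \frac{f(j\pm2h_j)}{j^2}\to1+4\pi^2.$$

Hence there is $j_0$ such that, for all $j\ge j_0$, the values of $f$ at $j-1+h_j/2$ and at $j\pm2h_j$ exceed $f(j)$.

Start Algorithm 1 at $j_0-1$, and let the $k$th grid be the one with $j=j_0+k-1$. Offer only the point $j$ in step 2, and use the constellation $\{j,\,j+2h_j,\,j-2h_j\}$ in step 4. Step 3 moves the current point from $j-1$ to $j$, after which steps 3 and 5 both fail.

Assumption A1 clearly holds. With $\xi_k=h_j\to0$ we have $\mathcal{B}_k=\{2,-2\}$, $\epsilon_k=1$ and $\delta_k=\xi_k/2$, so A2 and A3 hold with $\Lambda=2$ and $\alpha=1$. Nevertheless $x_k=j\to\infty$ and $f'(x_k)=2j\to\infty$.

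### 3.3. Comparison with earlier arguments

After finite termination has been established, the proof in [3] has four ingredients:

1. a lower bound on the cosine measure of a rounded set [3, Eq. (5)], for whose proof the reader is referred to [2];
2. two-sided bounds on the rounded directions, and the extraction of a positively spanning limit set [3, Definition 11 and Lemma 13];
3. nonnegativity of the Clarke derivative along each limiting direction [3, Lemma 14];
4. the passage from those directions to the gradient [3, Lemma 15].

Here (4) and (5) replace all four. The margin in A3 is the numerator of the bound in the first ingredient, so the estimate (4) has its origin in [2,3]. What we use is that this numerator is enough by itself.

The shortest alternative we can assemble from known results starts from the classical gradient bound (see [6, Theorem 3.3] and [5, Proposition 2.1]). Suppose that $\nabla f$ is $L$-Lipschitz, that $\epsilon(\mathcal{D})>0$, and that the lengths of the vectors in $\mathcal{D}$ lie in $[d_{\min},d_{\max}]$ with $d_{\min}>0$. If $f(\mathbf{x}+\xi\mathbf{d})\ge f(\mathbf{x})-\sigma$ for all $\mathbf{d}\in\mathcal{D}$, where $\xi>0$ and $\sigma\ge0$, then

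$$\|\nabla f(\mathbf{x})\|\le\frac{1}{\epsilon(\mathcal{D})}\left(\frac{L\xi d_{\max}}{2}+\frac{\sigma}{\xi d_{\min}}\right). \tag{6}$$

To obtain Theorem 5 from (6), one must take $\mathcal{D}$ to be the rounded direction set. The two denominators then call for the first ingredient and for the length bounds in the second. Since A4 provides no Lipschitz constant, (6) must also be replaced by a version with a modulus of continuity, as in [7].

The proof of Theorem 5 needs none of these steps. It divides by neither the length of a rounded step nor a cosine measure, and it uses the continuity of $\nabla f$ only at $\mathbf{x}_\infty$.

## 4. Conclusion

Under assumptions A1–A4 and $\xi_k\to0$, the convergence theorem of Bűrmen and Tuma follows from a volume count and one application of the mean value theorem. Assumption A3 guarantees that a trial step chosen to point downhill still does so after rounding, by a margin proportional to $\xi_k$. The proof uses A1 and the compactness of level sets only to show that step 6 keeps being reached. It allows the number of trial points to vary with $k$ without bound, and it does not require $\rho$ to be monotone. With the additional condition A5 on successive grids, the iterates collected at step 6 are bounded and their gradients tend to zero.

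## References

[1] C. Audet, J.E. Dennis Jr., Analysis of generalized pattern searches, SIAM J. Optim. 13 (2003) 889–903.

[2] Á. Bűrmen, J. Puhan, T. Tuma, Grid restrained Nelder–Mead algorithm, Comput. Optim. Appl. 34 (2006) 359–375.

[3] Á. Bűrmen, T. Tuma, Unconstrained derivative-free optimization by successive approximation, J. Comput. Appl. Math. 223 (2009) 62–74.

[4] I.D. Coope, C.J. Price, On the convergence of grid-based methods for unconstrained optimization, SIAM J. Optim. 11 (2001) 859–869.

[5] K.J. Dzahini, F. Rinaldi, C.W. Royer, D. Zeffiro, Revisiting theoretical guarantees of direct-search methods, arXiv:2403.05322, version of March 2024.

[6] T.G. Kolda, R.M. Lewis, V. Torczon, Optimization by direct search: New perspectives on some classical and modern methods, SIAM Rev. 45 (2003) 385–482.

[7] T.G. Kolda, R.M. Lewis, V. Torczon, Stationarity results for generating set search for linearly constrained optimization, SIAM J. Optim. 17 (2006) 943–968.

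[8] J. Konečný, P. Richtárik, Simple complexity analysis of simplified direct search, arXiv:1410.0390, 2014.

[9] S. Lucidi, M. Sciandrone, On the global convergence of derivative-free methods for unconstrained optimization, SIAM J. Optim. 13 (2002) 97–116.

[10] V. Torczon, On the convergence of pattern search algorithms, SIAM J. Optim. 7 (1997) 1–25.
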